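# NONPARAMETRIC LOGISTIC REGRESSION: A GAUSSIAN DETERMINANT BOUND AND THE MINIMAX REGRET

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the sum, over all outcomes, of the maximized penalized likelihood in binary regression. Suppose the penalty is a squared reproducing kernel Hilbert space norm on the arcsine scale. Then, for every design and sample size, this sum is at most its value for Gaussian data. The probabilities may reach zero and one. For the Fisher information penalty, which leaves constants unpenalized, the bound holds up to a factor tending to one. On the equally spaced design, the ratio of the two sides tends to one if the smoothing parameter satisfies $h\to0$ and $\liminf nh^3>0$. For fixed $R$ and the same design, we deduce that the minimax logarithmic regret of the functions with Fisher information at most $R$ is $\frac34N+\frac12\log\{\pi n/(6N)\}+o(1)$, where $N=(2nR)^{1/3}$. Adversarial covariates add at most $1.13+o(1)$. The proofs rest on complex parameters and convexity.

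## 1. INTRODUCTION

A penalized likelihood estimator adapts to the noise in the data, and one would like to know how much likelihood it gains by doing so. For spline smoothing with Gaussian errors, the answer is a determinant. For binary data, a quadratic approximation suggests the same determinant, but the approximation breaks down for probabilities near zero or one. We show that on the right scale, the Gaussian answer survives as an inequality.

The setting is that of EGGERMONT and LARICCIA (2003). Given a design $0\le x_1<\dots<x_n\le1$ and a function $p:[0,1]\to[0,1]$, the outcome $y\in\{0,1\}^n$ has probability

$$P_p(y)=\prod_{i=1}^n p(x_i)^{y_i}\{1-p(x_i)\}^{1-y_i}.\tag{1.1}$$

Adapting the proposal of GOOD (1971), they consider the problem

$$\text{maximize}\quad P_p(y)\,e^{-nh^2\mathrm{RP}(p)},\qquad \mathrm{RP}(p)=\int_0^1\frac{|p'|^2}{p(1-p)},\tag{1.2}$$

and obtain convergence rates after restricting $p$ to $[(nh)^{-1},1-(nh)^{-1}]$. The restriction serves to control the likelihood ratio. We leave $p$ unrestricted and consider

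$$Z_{nh}=\sum_{y\in\{0,1\}^n}\max_p\,P_p(y)\,e^{-nh^2\mathrm{RP}(p)}.\tag{1.3}$$

This is the penalized form of the sum of SHTARKOV (1987); see GRÜNWALD (2007). It controls the penalized likelihood ratio under every true function $p_o$ at once, since Markov's inequality gives

$$\mathbb P_{p_o}\Big[\max_p\Big\{\log\frac{P_p(y)}{P_{p_o}(y)}-nh^2\mathrm{RP}(p)\Big\}\ge\log Z_{nh}+r\Big]\le e^{-r}.\tag{1.4}$$

The penalty in (1.2) has a special feature. Put

$$p=\sin^2(\theta/2),\tag{1.5}$$

and write $P_\theta$ for $P_p$. Each observation has Fisher information one for $\theta$. Moreover, $\mathrm{RP}(p)=\int|\theta'|^2$ for $\theta=2\arcsin\sqrt p$, and we take this as the definition when $p$ touches zero or one. By linear interpolation, (1.2) amounts to maximizing $P_\theta(y)\exp(-\frac12\theta^TQ\theta)$ over $\theta\in[0,\pi]^n$, where

$$\theta^TQ\theta=2nh^2\sum_{i=1}^{n-1}\frac{(\theta_{i+1}-\theta_i)^2}{x_{i+1}-x_i}.\tag{1.6}$$

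So the problem has a Gaussian twin, linear spline smoothing of $y\sim\mathcal N(\theta,I)$ with $\theta\in\mathbb R^n$. Let $q_1,\dots,q_{n-1}$ be the nonzero eigenvalues of $Q$. The maximized penalized likelihood of the twin, integrated over all $y$ with average in $[0,\pi]$, equals

$$\Gamma_{nh}=\Big(\frac{\pi n}2\Big)^{1/2}\prod_{j=1}^{n-1}\Big(1+\frac1{q_j}\Big)^{1/2}.\tag{1.7}$$

Our question is whether the binary problem can overfit more than its twin, that is, how $Z_{nh}$ compares with $\Gamma_{nh}$.

The asymptotic equivalence theory of GRAMA and NUSSBAUM (1998) does not settle this, since it keeps $p$ away from the boundary. For $h\asymp n^{-1/3}$, a function of size $n^{-2/3}$ may oscillate on the scale $h$ with bounded penalty, while producing about one success per window of length $h$. No normal approximation applies to such functions, and it is conceivable that they change even the leading term of $\log Z_{nh}$.

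They do not, and the reason is quite general. Let $\mathfrak H$ be a Hilbert space of real functions on a set $\mathcal X$, with reproducing kernel $\mathcal K$.

(1.8) MAIN THEOREM. *Let $x_1,\dots,x_n\in\mathcal X$, let $K=[\mathcal K(x_i,x_j)]$, and let $m$ be any real function on $\mathcal X$. With the link (1.5),*

$$\sum_{y\in\{0,1\}^n}\ \sup_{f\in\mathfrak H}\ P_{m+f}(y)\,e^{-\|f\|^2/2}\ \le\ \det(I+K)^{1/2}.$$

The right hand side is the exact value of the corresponding integral for Gaussian data with unit variance. The penalty RP vanishes on constants, so it requires a variant.

(1.9) THEOREM. *(a) For all $n\ge2$, all $h>0$ and all designs,*

$$Z_{nh}\le\frac n{n-1}\Big(1+\sqrt{\frac{\log n}{n}}\,\Big)\,\Gamma_{nh}.$$

*(b) If $x_i=(i-\frac12)/n$, $h\to0$ and $\liminf nh^3>0$, then*

$$Z_{nh}\sim\Gamma_{nh}\sim\Big(\frac{\pi nh}{\sqrt8}\Big)^{1/2}\exp\Big(\frac1{\sqrt8\,h}\Big).$$

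Here $\sim$ means that the ratio tends to one. Part (b) covers both choices of Eggermont and LaRiccia, $h\asymp n^{-1/3}$ and $h\asymp n^{-1/5}$.

These results are precise enough to solve a prediction problem. For the design $x_i=(i-\frac12)/n$, the minimax regret of the ball $\{\mathrm{RP}\le R\}$ is

$$\mathrm{Reg}_n(R)=\min_q\max_y\max_{\mathrm{RP}(p)\le R}\log\frac{P_p(y)}{q(y)}=\log\sum_y\max_{\mathrm{RP}(p)\le R}P_p(y),\tag{1.10}$$

where $q$ ranges over the distributions on $\{0,1\}^n$. Let $\mathrm{Reg}^*_n(R)$ be the minimax regret when an adversary also chooses the points $x_i\in[0,1]$, revealing each one just before $y_i$ is to be predicted. Clearly, $\mathrm{Reg}_n\le\mathrm{Reg}_n^*$.

(1.11) THEOREM. *Let $N=(2nR)^{1/3}$.*

*(a) If $R=R_n$ is bounded and $nR\to\infty$, then*

$$\mathrm{Reg}_n(R)=\frac34N+\frac12\log\frac{\pi n}{6N}+o(1).$$

*(b) For all $n\ge1$ and $R>0$,*

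$$\mathrm{Reg}_n^*(R)\le\frac34N+\frac12\log\frac{\pi^2n}{2N}+\frac N{\pi^2n}.$$

Thus, under the conditions of (a), control over the design is worth at most $\frac12\log3\pi+o(1)$ to the adversary, and $\frac12\log 3\pi<1.13$.

The closest precedents of the Main Theorem are due to KAKADE and NG (2004) and KAKADE, SEEGER and FOSTER (2005). They treat the Gaussian case, and their regret bounds give $\det(I+cK)^{1/2}$ when the second derivative of the negative log-likelihood is at most $c$. For the link (1.5), that derivative is $1/(2p)$ or $1/(2-2p)$, so no such $c$ exists. The Main Theorem replaces the supremum of the derivative by its mean, at no cost.

For bounded parametric families, the regret is known up to $o(1)$ from RISSANEN (1996). For finite-dimensional logistic regression, see JACQUET, SHAMIR and SZPANKOWSKI (2021), as well as CHARDON, PATHAK and ZHIVOTOVSKIY (2026), who use the Shtarkov sum in the manner of (1.4). MOURTADA (2023) treats general constraint sets with Gaussian data. For nonparametric binary classes, the available results rest on entropy; see CESA-BIANCHI and LUGOSI (2001), BILODEAU, FOSTER and ROY (2020), and JIA, POLYANSKIY and RAKHLIN (2025). The last of these gives the order $n^{1/3}$ for our class, up to logarithmic *factors*, and is the best earlier result known to us.

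(1.12) REMARK. The Main Theorem is sensitive to its hypotheses, as the case $n=1$, $m=\pi/2$ shows. First, the sum is $1+K/2+o(K)$ as $K\to0$, so $K$ cannot be replaced by $cK$ with $c<1$. Second, if the penalty is replaced by the constraint $|f|\le\rho$ with $\rho$ small, then the binary sum $1+\sin\rho$ *exceeds* the Gaussian value $1+\rho\sqrt{2/\pi}$. Third, unit Fisher information is not enough. For the density $\frac12e^{-|y-\theta|}$, the corresponding integral is at least $(\pi K/2)^{1/2}$, which exceeds $(1+K)^{1/2}$ for $K\ge2$. The inequality does extend to Poisson and multinomial responses; see §9.

## 2. THE STEPS OF THE PROOFS

**The upper bounds** come from letting the parameter be complex. The two probabilities are the squares of the entire functions

$$\alpha_1(z)=\sin(z/2),\qquad\alpha_0(z)=\cos(z/2).\tag{2.1}$$

For $z=a+ib$ we have $|\alpha_1(z)|^2=\frac12(\cosh b-\cos a)$ and $|\alpha_0(z)|^2=\frac12(\cosh b+\cos a)$. Hence

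$$|\alpha_0(z)|^2+|\alpha_1(z)|^2=\cosh b\le e^{b^2/2}.\tag{2.2}$$

The following lemma takes the place of Laplace's approximation. It is a form of the bound on point evaluations in the space of BARGMANN (1961). The idea of bounding a sum of maximized likelihoods through complex amplitudes is borrowed from quantum detection theory; cf. YUEN, KENNEDY and LAX (1975).

(2.3) LEMMA. *Let $F$ be entire on $\mathbb C^d$. Let $B,C$ be real symmetric matrices with $A=\frac12(B+C)$ positive definite, and let $\gamma_A$ be the law of a complex vector whose real and imaginary parts are independent $\mathcal N(0,A^{-1})$. If the Borel set $\Omega\subset\mathbb C^d$ is invariant under multiplication by scalars of modulus one, then for all $\beta\in\mathbb R^d$,*

$$\gamma_A(\Omega)\,|F(\beta)|^2e^{-\beta^TB\beta/2}\le\frac{\det A}{(2\pi)^d}\int_{\beta+\Omega}|F(a+ib)|^2e^{-(a^TBa+b^TCb)/2}\,da\,db.$$

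The integral has a Bayesian meaning. For a finitely supported measure $\nu=\sum_jw_j\delta_{t_j}$ on $\mathcal X$, define

$$D(\nu)=\det\big[\delta_{jk}+\sqrt{w_jw_k}\;\mathcal K(t_j,t_k)\big].\tag{2.4}$$

Let $\mathsf a$ be a Gaussian process with mean $m$ and covariance $\mathcal K$. Independently, let $\mathsf b$ have density $D(\nu)^{1/2}\exp(-\frac12\int\mathsf b^2d\nu)$ with respect to the centered Gaussian process with covariance $\mathcal K$. Our prior is the law of

$$\tilde p(x)=\frac12\Big(1-\frac{\cos\mathsf a(x)}{\cosh\mathsf b(x)}\Big).\tag{2.5}$$

(2.6) PROPOSITION. *For all $x_1,\dots,x_n\in\mathcal X$, all $y$ and all $f\in\mathfrak H$, with $\nu_x=\sum_i\delta_{x_i}$,*

$$P_{m+f}(y)\,e^{-\|f\|^2/2}\le\frac{D\big(\frac12(\nu+\nu_x)\big)}{D(\nu)^{1/2}}\ \mathbb E\big[P_{\tilde p}(y)\big].$$

Taking $\nu=\nu_x$ and summing over $y$ proves the Main Theorem. The lemma, the proposition and Theorem (1.9)(a) are proved in §3.

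**The lower bounds** come from a change of variables. For the rest of this section and in §§4–7, the design is $x_i=(i-\frac12)/n$, and

$$N=\frac1{\sqrt2\,h},\qquad\varepsilon^2=\frac Nn,\qquad N\to\infty,\qquad N^3=\mathcal O(n).\tag{2.7}$$

These are the conditions of Theorem (1.9)(b). They imply that $n\varepsilon^3=\mathcal O(1)$ and $n\varepsilon^4\to0$.

Put $H=(I+Q)^{-1}$, $\ell_y=-\log\alpha_y^2$ and

$$G_y(\theta)=\sum_{i=1}^n\ell_{y_i}(\theta_i)+\tfrac12\theta^TQ\theta.\tag{2.8}$$

Since $\ell_y''=\frac12\{1+(\ell_y')^2\}$, the function $G_y$ is strongly convex on $(0,\pi)^n$.

Consider the following experiment. Draw $t$ uniformly from $(0,\pi)$ and, independently, $g\sim\mathcal N(0,Q^+)$, where $Q^+$ is the pseudo-inverse. Put $\theta_i=t+g_i$, and let $\tilde\theta_i$ be the point of $[t/2,(t+\pi)/2]$ nearest to $\theta_i$. Finally, draw $y$ from $P_{\tilde\theta}$. Define

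$$\xi_i=\ell'_{y_i}(\tilde\theta_i),\qquad e_i=\ell''_{y_i}(\tilde\theta_i)-1=\tfrac12(\xi_i^2-1),\qquad v=\xi+Q\theta.\tag{2.9}$$

Given $\theta$, the $\xi_i$ are independent with mean zero and variance one. On the event $\{\tilde\theta=\theta\}$, set

$$\omega=\frac{\det(I+Q+\operatorname{diag}e)}{\det(I+Q)},\qquad G_*=G_y(\theta)-\tfrac12v^THv,\tag{2.10}$$

and otherwise set $\omega=G_*=0$.

(2.11) LEMMA. *For every nonnegative function $\Phi$ on $\{0,1\}^n$,*

$$\mathbb E\big[\omega\,e^{G_*}\,\Phi(y)\big]\le\Gamma_{nh}^{-1}\sum_y\Phi(y).$$

We must also vary the smoothing parameter. For $s=\tau/\sqrt N\ge-1$, let

$$\psi_y(s)=-\min_{\vartheta\in[0,\pi]^n}\big\{G_y(\vartheta)+\tfrac s2\,\vartheta^TQ\vartheta\big\},\qquad Y(\tau)=G_*+\psi_y(s)+\tfrac14sN.\tag{2.12}$$

(2.13) LEMMA. *Under (2.7), $\omega\to1$ in probability. Moreover, there are random variables $W=W_n$, converging in law to $\mathcal N(0,\frac18)$, such that for each fixed $\tau\in\mathbb R$,*

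$$Y(\tau)\ge\tau W+\tfrac18\tau^2+o_P(1).$$

These lemmas are proved in §§5 and 6.

**To combine them**, take $\Phi(y)=e^{\psi_y(0)}$. Fatou's lemma gives

$$\liminf Z_{nh}/\Gamma_{nh}\ge\liminf\mathbb E[\omega\,e^{Y(0)}]\ge1.$$

Together with part (a) and the evaluation of $\Gamma_{nh}$ in §4, this proves Theorem (1.9)(b). Because the upper and lower bounds match, the inequality in Lemma (2.13) must in fact be an equality. In §7, this leads to Theorem (1.11)(a). Part (b) is deduced from Proposition (2.6) in §8.

## 3. COMPLEX PARAMETERS

PROOF OF LEMMA (2.3). Write $\varphi(a+ib)=\frac12(a^TBa+b^TCb)$. For real $\beta$ and complex $w$,

$$\varphi(\beta+w)=\varphi(\beta)+\operatorname{Re}\chi(w)+\tfrac12\bar w^TAw,\qquad\chi(w)=\beta^TBw+\tfrac14w^T(B-C)w.$$

The function $F_1(w)=F(\beta+w)e^{-\chi(w)/2}$ is entire. By the mean value property and Cauchy–Schwarz, for every $w$,

$$|F(\beta)|^2=|F_1(0)|^2\le\frac1{2\pi}\int_0^{2\pi}|F_1(e^{iu}w)|^2\,du.$$

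Integrate this over $\Omega$ with respect to $\gamma_A$. Both are invariant under $w\mapsto e^{iu}w$, and $\gamma_A$ has density $(2\pi)^{-d}\det A\;e^{-\bar w^TAw/2}$. Therefore

$$\gamma_A(\Omega)|F(\beta)|^2\le\int_\Omega|F_1|^2d\gamma_A=\frac{\det A}{(2\pi)^d}\,e^{\varphi(\beta)}\int_{\beta+\Omega}|F|^2e^{-\varphi}.$$

Q.e.d.

PROOF OF PROPOSITION (2.6). Only the $x_i$ and the support points of $\nu$ matter. Choose an orthonormal basis for the span of the corresponding functions $\mathcal K(x,\cdot)$, and let $\phi(x)\in\mathbb R^d$ be the coordinates of $\mathcal K(x,\cdot)$. At these points, $\mathcal K(x,x')=\phi(x)^T\phi(x')$ and $f(x)=\beta^T\phi(x)$, with $|\beta|\le\|f\|$.

Let $S_\nu=\int\phi\phi^Td\nu$, so that $D(\nu)=\det(I+S_\nu)$. We may represent $\mathsf a=m+a^T\phi$ and $\mathsf b=b^T\phi$, with independent $a\sim\mathcal N(0,I)$ and $b\sim\mathcal N(0,(I+S_\nu)^{-1})$. Put

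$$F(z)=\prod_{i=1}^n\alpha_{y_i}\big(m(x_i)+z^T\phi(x_i)\big).$$

Then $|F(\beta)|^2=P_{m+f}(y)$, and by (2.2),

$$P_{\tilde p}(y)=\frac{|F(a+ib)|^2}{\prod_i\cosh\mathsf b(x_i)}\ge|F(a+ib)|^2\,e^{-b^TS_{\nu_x}b/2}.$$

Consequently, with $C=I+S_\nu+S_{\nu_x}$,

$$\mathbb E[P_{\tilde p}(y)]\ge\frac{D(\nu)^{1/2}}{(2\pi)^d}\int|F(a+ib)|^2e^{-(|a|^2+b^TCb)/2}\,da\,db.$$

Now apply Lemma (2.3) with $B=I$ and $\Omega=\mathbb C^d$, and note that $\det A=D(\frac12(\nu+\nu_x))$. Q.e.d.

PROOF OF THEOREM (1.9)(a). We use Lemma (2.3) with

$$F_y(z)=\prod_i\alpha_{y_i}(z_i),\qquad B=Q,\qquad C=Q+2I,\qquad\Omega=\Big\{w:\Big|\frac1n\sum_iw_i\Big|\le\rho\Big\}.$$

Here $A=I+Q$ fixes the constant vectors. Under $\gamma_A$, the real and imaginary parts of $n^{-1}\sum w_i$ are thus independent $\mathcal N(0,1/n)$, and $\gamma_A(\Omega)=1-e^{-n\rho^2/2}$.

For each $y$, let $\beta\in[0,\pi]^n$ be the maximizer. Then $\beta+\Omega$ lies in the slab where the average $\bar a$ belongs to $[-\rho,\pi+\rho]$, and this slab does not depend on $y$. By (2.2), $\sum_y|F_y(a+ib)|^2\le e^{|b|^2/2}$. Hence

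$$(1-e^{-n\rho^2/2})\,Z_{nh}\le\frac{\det A}{(2\pi)^n}\int_{-\rho\le\bar a\le\pi+\rho}e^{-a^TQa/2}\,da\ \int e^{-b^TAb/2}\,db.$$

Diagonalizing $Q$ shows that

$$\frac{(\det A)^{1/2}}{(2\pi)^{n/2}}\int_{0\le\bar a\le\pi}e^{-a^TQa/2}\,da=\Gamma_{nh}.\tag{3.1}$$

So the preceding bound equals $(1+2\rho/\pi)\Gamma_{nh}$. Take $\rho^2=2n^{-1}\log n$. Q.e.d.

## 4. THE SMOOTHER MATRIX

For the equally spaced design, $\theta^TQ\theta=\varepsilon^{-4}\sum(\theta_{i+1}-\theta_i)^2$. Thus $q_j=4\varepsilon^{-4}\sin^2(\pi j/2n)$, and the normalized eigenvectors are discrete cosines, with entries bounded by $\sqrt{2/n}$.

(4.1) LEMMA. *Under (2.7),*

$$\Gamma_{nh}^2\sim\frac{\pi n}{4N}\,e^N,\qquad\operatorname{tr}H=\frac N2+\mathcal O(1),\qquad\operatorname{tr}H^2=\frac N4+\mathcal O(1).$$

*The matrices $H$ and $H^2$ have row sums one, and their entries lie in $[0,c\,\varepsilon^2]$.*

PROOF. Define $\sigma$ by $2\sinh(\sigma/2)=\varepsilon^2$. The factorization of the Chebyshev polynomial of the second kind gives

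$$\prod_{j=1}^{n-1}\Big(1+\frac1{q_j}\Big)=\prod_{j=1}^{n-1}\frac{\cosh\sigma-\cos(\pi j/n)}{1-\cos(\pi j/n)}=\frac{\sinh n\sigma}{n\sinh\sigma}.$$

Since $n\sigma=N+\mathcal O(n\varepsilon^6)$, the first assertion follows.

Put $r=4\varepsilon^{-4}$. By monotonicity of the summands, $\operatorname{tr}H^k$ differs by at most one from

$$\frac{2n}\pi\int_0^{\pi/2}(1+r\sin^2u)^{-k}\,du.$$

This equals $n(1+r)^{-1/2}$ for $k=1$ and $n(1+r/2)(1+r)^{-3/2}$ for $k=2$, which gives the traces.

The matrix $I+Q$ has row sums one and nonpositive off-diagonal entries, so its inverse $H$ is a stochastic matrix. Its entries are at most $2n^{-1}\operatorname{tr}H$. The entries of $H^2$ are averages of those of $H$. Q.e.d.

## 5. A CHANGE OF VARIABLES

PROOF OF LEMMA (2.11). Let $A=I+Q$. On the event $\{\tilde\theta=\theta\}$ we have $\theta\in(0,\pi)^n$, and by (3.1) the pair $(\theta,y)$ has density

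$$\frac{(\det A)^{1/2}}{(2\pi)^{n/2}\,\Gamma_{nh}}\,e^{-G_y(\theta)}.$$

On this event, $v=\nabla G_y(\theta)$ and $\omega=\det\nabla^2G_y(\theta)/\det A$. So the expectation in question is at most

$$\frac1{\Gamma_{nh}}\sum_y\Phi(y)\int_{(0,\pi)^n}\frac{\exp(-\frac12\nabla G_y^TA^{-1}\nabla G_y)}{(2\pi)^{n/2}(\det A)^{1/2}}\,\det\nabla^2G_y\ d\theta.$$

By strong convexity, $\nabla G_y$ is one-to-one. Each integral is therefore the $\mathcal N(0,A)$ probability of the range of $\nabla G_y$, and is at most one. Q.e.d.

## 6. THE QUADRATIC EXPANSION

We now prove Lemma (2.13). By dominated convergence, it suffices to argue conditionally on $t$. So $t$ is fixed, and constants may depend on it. In particular, the $\xi_i$ are bounded.

The vector $g$ is a Gaussian random walk with step variance $\varepsilon^4$, minus its average. By Doob's inequality,

$$\mathbb E\big[\max_ig_i^2\big]\le c\,n\varepsilon^4\to0,\tag{6.1}$$

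so $\tilde\theta=\theta$ with probability tending to one. On that event, $\omega=\det(I+E)$ with $E=H^{1/2}(\operatorname{diag}e)H^{1/2}$. Given $\theta$, the $e_i$ are independent and centered, whence

$$\mathbb E[(\operatorname{tr}E)^2]=\mathbb E[\operatorname{tr}E^2]=\sum_iH_{ii}^2\,\mathbb E[e_i^2]\le c\,n\varepsilon^4.$$

It follows that $\omega\to1$ in probability.

Fix $\tau$, and take $n$ so large that $|s|\le1$. Our trial point for the minimum in (2.12) is $\eta_s$, where

$$\eta=H(\theta-\xi),\qquad\eta_s=\eta-sHQ\eta,\qquad\delta=\eta_s-\theta.\tag{6.2}$$

(6.3) LEMMA. *With probability tending to one, $\eta_s\in(0,\pi)^n$, and*

$$\sum_i\{\ell_{y_i}(\theta_i+\delta_i)-\ell_{y_i}(\theta_i)\}=\xi^T\delta+\tfrac12|\delta|^2+o_P(1).$$

PROOF. Since $HQ=I-H$, we have $\delta=u-M\xi$, with

$$M=(1-s)H+sH^2,\qquad u=-(I+sH)(I-H)g.$$

The Gaussian vector $u$ has covariance $(I+sH)^2H(I-H)\le4H$. By Lemma (4.1),

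$$|M_{ij}|\le c\,\varepsilon^2,\qquad\sum_j|M_{ij}|\le3,\qquad\sum_jM_{ij}^2\le c\,\varepsilon^2.\tag{6.4}$$

Put $\zeta_i=\delta_i+M_{ii}\xi_i$, which does not involve $y_i$. By Hoeffding's inequality, the $k$-th absolute moments of $\delta_i$ and $\zeta_i$ are $\mathcal O(\varepsilon^k)$ for each $k$. In particular, $\sum\delta_i^4=o_P(1)$. This proves the first assertion and disposes of the fourth order Taylor remainder.

The third derivative of $\ell_{y_i}$ at $\tilde\theta_i$ is $\frac12(\xi_i+\xi_i^3)$. It remains to show that

$$T=\sum_i\big\{\tfrac12e_i\delta_i^2+\tfrac1{12}(\xi_i+\xi_i^3)\delta_i^3\big\}$$

is $o_P(1)$. Substituting $\delta_i=\zeta_i-M_{ii}\xi_i$ gives

$$T=\sum_i\big\{-e_i\xi_i\,M_{ii}\zeta_i+\tfrac12e_i\,\zeta_i^2+\tfrac1{12}(\xi_i+\xi_i^3)\,\zeta_i^3\big\}+\mathcal O_P(n\varepsilon^4).\tag{6.5}$$

We split the coefficients of $M_{ii}\zeta_i$, $\zeta_i^2$ and $\zeta_i^3$ into their conditional means given $\theta$ and centered parts.

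The centered parts contribute three sums $\sum c_iV_i$. Here $c_i$ is a bounded, conditionally centered function of $y_i$, and $V_i$ is $M_{ii}\zeta_i$, $\zeta_i^2$ or $\zeta_i^3$. Let $\Delta_j$ denote the difference between the values at $y_j=1$ and $y_j=0$. Since $V_i$ does not involve $y_i$, for $i\ne j$ we have

$$\mathbb E[c_ic_jV_iV_j\mid\theta]=\mathbb E[c_iy_i\mid\theta]\;\mathbb E[c_jy_j\mid\theta]\;\mathbb E[\Delta_jV_i\,\Delta_iV_j\mid\theta].$$

Now $\mathbb E[V_i^2]\le c\,\varepsilon^4$ and $\mathbb E[(\Delta_jV_i)^2]\le c\,\varepsilon^2M_{ij}^2$. So (6.4) yields $\mathbb E[(\sum c_iV_i)^2]\le c\,n\varepsilon^4$.

The conditional means contribute

$$\frac1{12}\sum_i\kappa(\tilde\theta_i)\,(\zeta_i^3-6M_{ii}\zeta_i),$$

where $\kappa(\tilde\theta_i)=\mathbb E[\xi_i^3\mid\theta]$ is a Lipschitz function of $\tilde\theta_i$. By (6.1), replacing it by $\kappa(t)$ causes a mean absolute error of at most $c\,n\varepsilon^3(n\varepsilon^4)^{1/2}\to0$. We are left with $U=\sum_i(\zeta_i^3-6M_{ii}\zeta_i)$.

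The difference $|\Delta_jU|$ is at most $c\sum_i|M_{ij}|(\zeta_i^2+\varepsilon^2)$, which has $L^2$ norm $\mathcal O(\varepsilon^2)$. By the Efron–Stein inequality, $\mathbb E[\operatorname{Var}(U\mid\theta)]\le c\,n\varepsilon^4$. Also,

$$\mathbb E[U\mid\theta]=\sum_i(u_i^3+r_iu_i)+\mathcal O(n\varepsilon^4),\qquad r_i=3\sum_{j\ne i}M_{ij}^2-6M_{ii}=\mathcal O(\varepsilon^2).$$

The sum has mean zero. By the Gaussian Poincaré inequality, its variance is at most $4\sum_i\mathbb E[(3u_i^2+r_i)^2]\le c\,n\varepsilon^4$. (For both variance inequalities, see BOUCHERON, LUGOSI and MASSART (2013), Chapter 3.) Hence $U=o_P(1)$. Q.e.d.

(6.6) LEMMA. *The variable $W=(\frac12N-\eta^TQ\eta)/(2\sqrt N)$ converges in law to $\mathcal N(0,\frac18)$, and $N^{-1}\eta^TQHQ\eta\to\frac14$ in probability.*

PROOF. The two quadratic forms equal $(g-\xi)^TS(g-\xi)$, where $S=H(I-H)^k$ and $k=1,2$, respectively. Let $X$ be such a form, minus any constant, divided by $\sqrt N$.

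Following Lindeberg, replace the $\xi_i$ one at a time by independent standard normal variables. Given $\theta$, the first two moments agree. The matrices $S$, $S^2$ and $\operatorname{Cov}(Sg)$ lie between $0$ and $H$. So at every stage, $\partial X/\partial\xi_i$ is $\mathcal O(\varepsilon/\sqrt N)$ in each $L^r$, $r<\infty$, and $\partial^2X/\partial\xi_i^2=\mathcal O(\varepsilon^2/\sqrt N)$. If $\varphi$ has three bounded derivatives, then Taylor's formula shows that each replacement changes $\mathbb E[\varphi(X)]$ by $\mathcal O(\varepsilon^3/N)$. The total change tends to zero.

After the replacement, the form is distributed as

$$\sum_{j=1}^{n-1}\mu_j(1-\mu_j)^{k-1}\chi_j^2,\qquad\mu_j=\frac1{1+q_j},$$

with independent standard normal $\chi_j$. For $k=1$, Lemma (4.1) shows that the mean and variance are both $\frac12N+\mathcal O(1)$, and Lyapunov's theorem applies because $\mu_j\le1$. For $k=2$, the mean is $\frac14N+\mathcal O(1)$ and the variance is $\mathcal O(N)$. Q.e.d.

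PROOF OF LEMMA (2.13), CONCLUDED. By Lemma (6.3),

$$G_y(\eta_s)=G_y(\theta)+v^T\delta+\tfrac12\delta^T(I+Q)\delta+o_P(1).$$

Since $\eta=\theta-Hv$, completing the square turns this into

$$G_y(\eta_s)=G_*+\tfrac12s^2\,\eta^TQHQ\eta+o_P(1).$$

Moreover,

$$\tfrac s2\,\eta_s^TQ\eta_s=\tfrac s2\,\eta^TQ\eta-s^2\,\eta^TQHQ\eta+\mathcal O\big(|s|^3\,\eta^TQ\eta\big),$$

and the last term is $\mathcal O_P(N^{-1/2})$. Using $\eta_s$ in (2.12), we obtain

$$Y(\tau)\ge\tau W+\frac{\tau^2}{2N}\,\eta^TQHQ\eta+o_P(1).$$

Lemma (6.6) finishes the proof. Q.e.d.

## 7. FROM THE PENALTY TO THE CONSTRAINT

PROOF OF THEOREM (1.11)(a). Choose $h$ so that the $N$ of (2.7) equals $(2nR)^{1/3}$. Then (2.7) holds, and the constraint $\mathrm{RP}\le R$ becomes $\vartheta^TQ\vartheta\le N/2$.

First, we show that for each fixed $\tau$,

$$\Delta=Y(\tau)-\tau W-\tfrac18\tau^2=o_P(1).\tag{7.1}$$

The sum $\sum_ye^{\psi_y(s)}$ is (1.3) with $N$ replaced by $N(1+s)^{-1/2}$. By Lemma (2.11), Theorem (1.9)(a) and Lemma (4.1),

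$$\mathbb E[\omega\,e^{Y(\tau)}]\le(1+o(1))\exp\Big\{\frac N2\big((1+s)^{-1/2}-1\big)+\frac{sN}4\Big\}\longrightarrow e^{3\tau^2/16}.\tag{7.2}$$

On the other hand, for $\rho>0$ the left hand side is at least

$$\mathbb E\big[\omega\,e^{\tau W+\tau^2/8+\min(\Delta,0)}\big]+(e^\rho-1)\,\mathbb E\big[\omega\,e^{\tau W+\tau^2/8}\,;\ \Delta>\rho\big].$$

By Lemma (2.13) and Fatou's lemma, the lower limit of the first term is at least $e^{\tau^2/16+\tau^2/8}=e^{3\tau^2/16}$. So the second term tends to zero. Since $W$ is tight and $\omega\to1$ in probability, $\mathbb P[\Delta>\rho]\to0$. With Lemma (2.13), this proves (7.1).

Next, $Y$ is convex, being a maximum of affine functions of $\tau$. Random convex functions that converge pointwise in probability to a finite deterministic function do so uniformly on compact sets; see POLLARD (1991). Apply this to $Y(\tau)-\tau W$. The minimum of $\tau W+\frac18\tau^2$ is attained at the tight point $\tau=-4W$, so convexity gives

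$$\inf_{\tau\ge-\sqrt N}Y(\tau)=-2W^2+o_P(1).\tag{7.3}$$

Now let

$$\Phi(y)=e^{-N/4}\max_{\mathrm{RP}(p)\le R}P_p(y).$$

The constrained problem for the log-likelihood is convex, and the constant $\vartheta=\pi/2$ is strictly feasible. By Lagrange duality,

$$\log\Phi(y)=\inf_{s\ge-1}\big\{\psi_y(s)+\tfrac14sN\big\}.$$

Thus $e^{G_*}\Phi(y)=e^{\inf Y}$. For $W_\infty\sim\mathcal N(0,\frac18)$ we have $\mathbb E[\exp(-2W_\infty^2)]=\sqrt{2/3}$. Lemma (2.11), (7.3) and Fatou's lemma therefore give

$$\liminf\ \Gamma_{nh}^{-1}\sum_y\Phi(y)\ge\sqrt{2/3}.$$

The function $e^{\psi_y(0)}-\Phi(y)$ is nonnegative as well, and the same argument gives

$$\liminf\ \Gamma_{nh}^{-1}\Big\{Z_{nh}-\sum_y\Phi(y)\Big\}\ge1-\sqrt{2/3}.$$

Since $Z_{nh}\sim\Gamma_{nh}$, it follows that $\sum_y\Phi(y)\sim\sqrt{2/3}\;\Gamma_{nh}$. Hence

$$\mathrm{Reg}_n(R)=\tfrac14N+\log\Gamma_{nh}+\tfrac12\log\tfrac23+o(1),$$

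and Lemma (4.1) gives the stated formula. Q.e.d.

## 8. ADVERSARIAL COVARIATES

Here $n\ge1$ and $R>0$ are arbitrary, $N=(2nR)^{1/3}$, $\lambda=n/N^2$ and $J_0=4/\pi^2$. On $[0,1]$, we use the kernel and norm

$$\mathcal K(x,x')=\frac1{J_0}+\frac{\min(x,x')}\lambda,\qquad\|f\|^2=J_0f(0)^2+\lambda\int_0^1|f'|^2.\tag{8.1}$$

(8.2) LEMMA. *For every finitely supported measure $\nu$ of mass $n$ on $[0,1]$,*

$$\log D(\nu)\le N+\log\frac{2n}{NJ_0}-1+\frac{J_0N}{2n}.$$

PROOF. Write $\nu=\sum w_j\delta_{t_j}$. Let a Gaussian process with covariance $\mathcal K$ be observed at the points $t_j$, with independent Gaussian errors of variance $1/w_j$. Let $1/J(x)$ be the conditional variance of the process at $x$, given the observations in $[0,x]$.

By the Kalman recursions, $J$ starts from $J(0-)=J_0$, jumps by $w_j$ at $t_j$, and satisfies $J'=-J^2/\lambda$ elsewhere. Factoring the determinant into successive conditional variances gives $D(\nu)=\prod_jJ(t_j)/J(t_j-)$. Adding up the changes of $\log J$ and of $J$, we find

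$$\log D(\nu)=\log\frac{J(1)}{J_0}+\frac1\lambda\int_0^1J,\qquad\frac1\lambda\int_0^1J^2=n+J_0-J(1).$$

With $r=n/N$, the inequality $J\le J^2/(2r)+r/2$ yields

$$\log D(\nu)\le N+\frac{J_0}{2r}+\log\frac{J(1)}{J_0}-\frac{J(1)}{2r}.$$

The right hand side is largest for $J(1)=2r$. Q.e.d.

PROOF OF THEOREM (1.11)(b). Let $L$ be the supremum of $\log D(\nu)$ over the measures in the lemma. Given $\rho>0$, choose a nearly D-optimal design $\nu$, with $\log D(\nu)\ge L-\rho$. Take $m=\pi/2$, and predict by Bayes' rule under the prior (2.5). This requires no knowledge of future covariates, and the product of the predictive probabilities is $\mathbb E[P_{\tilde p}(y)]$.

Whatever the $x_i$ turn out to be, $\frac12(\nu+\nu_x)$ has mass $n$. By Proposition (2.6), the regret against $\theta=m+f$ is at most $\frac12(\|f\|^2+L+\rho)$. If $0\le\theta\le\pi$ and $\int|\theta'|^2\le R$, then

$$\|f\|^2\le1+\lambda R=1+\tfrac12N.$$

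Insert the bound of Lemma (8.2) and let $\rho\to0$. Q.e.d.

## 9. POISSON AND MULTINOMIAL RESPONSES

The only property of the binary model used for the Main Theorem is (2.2). We record the general statement.

(9.1) THEOREM. *Let $y$ range over a countable set, and let the functions $\alpha_y$ be entire on $\mathbb C^r$, with*

$$\sum_y|\alpha_y(a+ib)|^2\le e^{|b|^2/2},\qquad a,b\in\mathbb R^r.\tag{9.2}$$

*Then, for all $m_i\in\mathbb R^r$ and real $r\times d$ matrices $X_i$, with $S=\sum_iX_i^TX_i$,*

$$\sum_{y_1,\dots,y_n}\ \sup_{\beta\in\mathbb R^d}\ e^{-|\beta|^2/2}\prod_{i=1}^n|\alpha_{y_i}(m_i+X_i\beta)|^2\le\det(I+S)^{1/2}.$$

PROOF. Apply Lemma (2.3) to $F_y(z)=\prod_i\alpha_{y_i}(m_i+X_iz)$, with $B=I$, $C=I+2S$ and $\Omega=\mathbb C^d$. Then $A=I+S$ and $\sum_y|F_y(a+ib)|^2\le e^{b^TSb/2}$. The remaining Gaussian integral equals $(2\pi)^d\det(I+S)^{-1/2}$. Q.e.d.

**Poisson responses** with mean $\theta^2/4$ correspond to $\alpha_y(z)=(z/2)^ye^{-z^2/8}/\sqrt{y!}$. The sum in (9.2) is

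$$\exp\{\tfrac14(|z|^2-\operatorname{Re}z^2)\}=e^{b^2/2}.$$

So the theorem covers squared reproducing kernel norms of the square root of an intensity, the scale used by GOOD (1971). This case is the one closest to quantum detection theory, where it compares photon counting with homodyne detection of coherent states.

**Multinomial responses** with $r+1$ categories are covered in normal coordinates for the Fisher metric. Let $u_0\in\mathbb R^{r+1}$ be a unit vector, and identify $\mathbb R^r$ with its orthogonal complement. Put $E_z=zu_0^T-u_0z^T$ and

$$\big(\alpha_y(z)\big)_y=\exp(\tfrac12E_z)\,u_0.$$

For real $z$, this is the unit vector $\cos(|z|/2)\,u_0+\sin(|z|/2)\,z/|z|$.

To verify (9.2), let $z=a+ib$. Write $\exp(\frac s2E_z)u_0=u_1(s)+iu_2(s)$ with real $u_1,u_2$, and put $V=|u_1|^2+|u_2|^2$. Since $E_z$ is skew-symmetric, $|u_1|^2-|u_2|^2=1$ and

$$V'=-2\,u_1^TE_bu_2\le2\,|b|\,|u_1|\,|u_2|=|b|\sqrt{V^2-1}.$$

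Thus $\operatorname{arcosh}V$ has derivative at most $|b|$ wherever $V>1$. As $V(0)=1$, we conclude that $V(1)\le\cosh|b|\le e^{|b|^2/2}$, which is (9.2).
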